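# Near-Uniform Solution Sampling: A Short Proof Using Dummy Solutions

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of the uniformity guarantee of Ermon, Gomes and Selman for SearchTreeSampler. Their theorem says that, when one step of the sampler is given uniform input, the probabilities of any two outputs differ by a factor of at most $(M+k-1)/k$. We observe that adding at most $M-1$ dummy outputs makes the two probabilities exactly equal. The dummies join a pool of at least $k$ real outputs, so they dilute each probability by at most the stated factor, and the theorem follows. The argument uses no counting formulas and no auxiliary lemma. We also show that the constant is optimal.

## 1 Introduction

A SAT solver finds a solution of a Boolean formula, but it gives no control over which solution is found. SearchTreeSampler, due to Ermon, Gomes and Selman [1], builds a sampler out of such a solver. It descends the search tree a few levels at a time. In each step it keeps $k$ random partial solutions and asks the solver for all their extensions, of which each has between $1$ and $M$. This introduces a bias, because an extension with many siblings tends to be drawn from a larger pool. The main theorem of [1] bounds the bias of one step by the factor $(M+k-1)/k$.

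The proof in [1], which is the only earlier proof we know of, writes two output probabilities as explicit sums and compares their terms. In this paper, we compare both probabilities with a modified experiment in which the two outputs are equally likely by symmetry. The only estimate left is that adding at most $M-1$ elements to a set of at least $k$ elements enlarges it by a factor of at most $(M+k-1)/k$. This gives the theorem with its original hypotheses and constant, and it yields both inequalities at once.

## 2 Problem Definition

Let $F$ be a satisfiable Boolean formula whose $n$ variables are listed in a fixed order. We use the terminology of [1].

**Definition 1.** *An assignment to the first $i$ variables is a* pseudosolution *of level $i$ if some solution of $F$ extends it. The set of these assignments is written $S_i$.*

Fix integers $k,\ell\ge 1$ and a level $i\le n-\ell$, and let $M=2^\ell$. For $a\in S_i$, let $D(a)$ be the set of elements of $S_{i+\ell}$ that extend $a$. As in [1], we call $D(a)$ an *urn*. The urns partition $S_{i+\ell}$, and

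$$1\le |D(a)|\le M,$$

since $a$ extends to a solution and the next $\ell$ variables have $M$ possible assignments. Given a uniform sample from $S_i$, the problem is to draw an element of $S_{i+\ell}$ nearly uniformly.

## 3 Background on the Uniformity Bound

This section describes the closest earlier work. The proof in Section 4 does not depend on any of its results.

### 3.1 The Original Analysis

Ermon et al. [1] express the probability of an output as a sum over all selections of $k$ urns that include its own. To compare two outputs, they split each sum according to whether the other output's urn is also selected. They bound the unequal parts with a monotonicity lemma for ratios of sums of reciprocals, pass to the worst urn sizes, and recombine the parts.

The common indexing of their two sums implicitly exchanges the two urns. We also use this exchange, but only after the urns have been made the same size. It then gives an equality, and there is nothing to split or to compare.

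### 3.2 Padding and Resampling

Equalizing sets with dummy elements is a standard device in rejection sampling. For example, Lahiri's method for selecting a unit with probability proportional to its size [2] amounts to padding all units to a common size and starting over whenever a dummy is drawn. We borrow this device, but we pad a single urn, and only in the analysis.

The sampling step is also related to sampling/importance resampling [3], which Gogate and Dechter [4] applied to solution sampling. Drawing from the pooled urns selects one of them with probability proportional to its size, so the sizes act as importance weights.

## 4 Sampling With Dummy Solutions

### 4.1 The Sampling Step

SearchTreeSampler starts from the empty assignment and repeats the following step, which is Algorithm 2 of [1].

**Algorithm 1** BlackBoxSampler($\Phi,k,\ell$)

> **Input:** A uniformly sampled set $\Phi\subseteq S_i$
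>
> 1. Choose a subset $A\subseteq\Phi$ of size $\min\{k,|\Phi|\}$ uniformly at random.
> 2. List $D(a)$ for each $a\in A$ with a complete SAT solver.
> 3. Return $S=\bigcup_{a\in A}D(a)$.

Here "uniformly sampled" means that subsets of $S_i$ of equal size are equally likely to be $\Phi$. This is the meaning used in the proof in [1], where all selections of $k$ urns have the same probability. The size of $\Phi$ may be fixed or random.

### 4.2 Analysis

For $s\in S_{i+\ell}$, let $P(s)$ be the probability of obtaining $s$ when we sample $\Phi$, run Algorithm 1, and draw one element of $S$ uniformly.

**Theorem 1** (Ermon, Gomes and Selman [1, Theorem 1]). *Suppose that $|\Phi|\ge\min\{k,|S_i|\}$. Then, for all $s,s'\in S_{i+\ell}$,*

$$\frac{k}{M+k-1}\le\frac{P(s)}{P(s')}\le\frac{M+k-1}{k}.\tag{1}$$

*Proof.* If $|S_i|<k$, every urn is selected and $P$ is constant. Otherwise $A$ is a uniform $k$-subset of $S_i$, and $|S|\ge k$.

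Let $s\in D(a)$ and $s'\in D(a')$. If these urns differ in size, add dummies to the smaller one until the sizes agree. This takes at most $M-1$ dummies. Let $S^+$ be the union of the selected urns, dummies included.

A uniform draw from $S^+$ gives $s$ and $s'$ with the same probability $q>0$. Indeed, exchanging $a$ and $a'$ in $A$ preserves the distribution of $A$ and the size of $S^+$, while it interchanges the events $s\in S^+$ and $s'\in S^+$.

Now remove the dummies. For each fixed $A$, this multiplies the chance of drawing any given real element by $|S^+|/|S|$, and

$$1\le\frac{|S^+|}{|S|}\le 1+\frac{M-1}{k}.\tag{2}$$

Averaging over $A$, both $P(s)$ and $P(s')$ lie between $q$ and $q\,(M+k-1)/k$. This gives (1). □

**Remark**: The proof also gives the finer factor that appears within the calculation in [1]. Suppose the two urns have sizes $c\le d$. The $d-c$ dummies are present only when the smaller urn is selected, and then $|S|\ge c+k-1$. Hence the upper bound in (2), and with it the factor in (1), can be replaced by $(d+k-1)/(c+k-1)$.

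## 5 Extremal Sample Spaces

The proof of Theorem 1 is complete. We add two examples that show the limits of its statement. Both use the variable order $x_1,\dots,x_i,y_1,\dots,y_\ell$.

### 5.1 A single large urn

Take $i\ge1$ with $N=2^i\ge k$, and consider the formula

$$\bigwedge_{j=1}^{i}\ \bigwedge_{r=1}^{\ell}\,(x_j\vee\neg y_r).$$

There are $N$ urns at level $i$. The urn of the all-ones assignment has size $M$, and the others are singletons. Let $s$ lie in a singleton urn and $s'$ in the large one. Each urn is selected with probability $k/N$. Given that the urn of $s$ is selected, the large urn is left out with probability $\theta=(N-k)/(N-1)$. Therefore

$$P(s)=\frac kN\left(\frac{\theta}{k}+\frac{1-\theta}{M+k-1}\right),\qquad P(s')=\frac kN\cdot\frac1{M+k-1}.$$

As $i\to\infty$ we have $\theta\to1$, so $P(s)/P(s')\to(M+k-1)/k$. No smaller constant depending only on $k$ and $M$ is possible in (1).

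### 5.2 Correlated inputs

It would not be enough to assume that all elements of $S_i$ have the same chance of belonging to $\Phi$. Take $i\ge2$ and $k=2^{i-1}$, and consider

$$(x_1\vee\neg y_1)\wedge\cdots\wedge(x_1\vee\neg y_\ell),$$

with $x_2,\dots,x_i$ unconstrained. Choose the value of $x_1$ by a fair coin, and let $\Phi$ consist of the $k$ elements of $S_i$ with that value. Each element of $S_i$ belongs to $\Phi$ with probability $1/2$. However, $P$ equals $1/(2k)$ on solutions with $x_1=0$ and $1/(2kM)$ on solutions with $x_1=1$. The ratio is $M$, which exceeds $(M+k-1)/k$.

## 6 Conclusions

We proved the uniformity bound of Ermon, Gomes and Selman by padding one urn until two outputs become symmetric. The proof accounts for each part of the optimal constant: $M-1$ bounds the number of dummies from above, and $k$ bounds the pool they join from below. As in [1], the theorem concerns one step with uniform input. It makes no claim about the bias accumulated over a full run of SearchTreeSampler, whose later steps need not receive uniform input.
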